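# Triple Differences When the Covariates Determine the Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A triple difference compares eligible and ineligible units, in a target and a reference domain, before and after a policy. Its semiparametric theory requires the covariates of each treated unit to occur in every comparison group. This fails when covariates such as age and state of residence define the groups. We adjust for such covariates by balancing their margins, and ask whether the result is still an average of elementary $2\times2\times2$ comparisons. It need not be: it can be negative when every comparison is positive, with no staggered adoption and with all weights of the expected sign. We prove that entropy balancing gives an average whenever the subgroup-by-site odds ratios within each group and domain are at most $9$. This holds for any number of subgroups and sites, and the constant is sharp. The proof rests on an existence theorem for distributions with prescribed two-way margins around a cycle. If each comparison has bias at most $\epsilon$, the overall bias is at most $\epsilon$ under this condition and at most $2\epsilon$ in general. Both constants are optimal, whereas the fixed-effects regression admits no universal constant. The results cover panel data and repeated cross-sections with compositional changes, and we give a doubly robust estimator for both.

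## 1 Introduction

The triple difference design corrects a difference-in-differences (DiD) in a target domain by subtracting a placebo DiD from a reference domain (Gruber, 1994; Olden and Møen, 2022). Akbari, Kiyavash and Ghassami (2025), henceforth AKG, developed weighting formulas and efficient estimators for the average treatment effect on the treated (ATT) in this design. Their functional forms a triple difference at each covariate value and averages over the treated. Being an average gives it two properties that matter when the identifying assumption is only approximate. It is positive if all the underlying comparisons are positive, and its bias is no larger than the largest of their biases.

The application in AKG raises a case that this theory does not cover. There, a unit is eligible if she is a married woman aged 20–40, and the covariates include age, sex and marital status. No ineligible unit can share the covariates of a treated unit, so their positivity assumption cannot hold. State of residence poses the same difficulty, because it determines the domain. Omitting these variables is not a general remedy: an assumption that holds for every demographic subgroup and every state need not hold after pooling. We therefore ask:

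> *Can one adjust for the covariates that define the groups, and is the result still an average of triple differences?*

For identification, we characterize the weightings that recover the ATT. They balance subgroups across domains, and sites across eligibility groups. Our main result gives the exact condition on the odds ratios of the design under which entropy balancing is guaranteed to produce an average. In its symmetric form, it says that no odds ratio exceeds $9$. We also show that, in any design, balanced weights of the expected sign at most double the worst-case bias.

For estimation, we derive the efficient influence function of the entropy balancing functional and a doubly robust estimator. Combined with the bias bounds, it gives confidence intervals for the ATT that allow bounded violations of the identifying assumption.

**Related literature.** Like AKG, Ortiz-Villavicencio and Sant'Anna (2025) and Liu (2026) adjust triple differences by reweighting each comparison group to the covariate distribution of the treated. Strezhnev (2023) is closest to our question. Following Goodman-Bacon (2021), he decomposes the triple difference regression on a balanced array into $2\times2\times2$ comparisons. The failures he finds, like those of de Chaisemartin and D'Haultfœuille (2020), come from using treated observations as controls, and imputation (Borusyak, Jaravel and Spiess, 2024) removes them. Ours come from unequal cell sizes and occur although every treated unit has weight one. Our treatment of bounded violations is in the spirit of Rambachan and Roth (2023).

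Two-way tables with matching margins need not have a joint law (Vorob'ev, 1962). For four tables on a cycle, this is the gap between no-signalling and local correlations in Bell's theorem (Fine, 1982), a connection that Dzhafarov and Kujala (2012) drew for factorial experiments. Our counterexample is a noisy version of the box of Popescu and Rohrlich (1994), tested by the inequality of Clauser et al. (1969). Binary tables are well understood; see Fine (1982) and Asci and Piccioni (2003). Our contribution is a sharp odds-ratio condition for tables of any size, for which we know no precedent. Its proof uses the contraction coefficient of Birkhoff (1957), which also governs convergence conditions for belief propagation (Mooij and Kappen, 2007).

Signed joint laws always exist (Al-Safi and Short, 2013). Their largest necessary norm is $2$ for binary tables (Oas, de Barros and Carvalhaes, 2014), and Loubenets (2012) gives the bound $3$ for quantum tables of any size. We obtain $2$ for all tables.

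**Organization.** Section 2 describes the setting. Section 3 contains the identification results and the main theorem, and Section 4 treats estimation. Section 5 gives a numerical example. All proofs are in the appendices.

## 2 Problem Setting

Each unit belongs to a *subgroup* $U\in\mathcal U_0\cup\mathcal U_1$ and a *site* $V\in\mathcal V_0\cup\mathcal V_1$. The four sets are finite, nonempty and disjoint. Eligibility is $G=\mathbb 1\{U\in\mathcal U_1\}$, and membership in the target domain is $D=\mathbb 1\{V\in\mathcal V_1\}$. We call $\mathcal U_g\times\mathcal V_d$ the *block* $(g,d)$. The remaining covariates $X$ are arbitrary. Observations are i.i.d., and all outcomes are bounded.

In each setting we define a cell label $J$, a treatment indicator $A$, a sign $s$, a response $R$, and its untreated version $R^{(0)}$. Both $A$ and $s$ are functions of $J$.

### 2.1 Panel Data Setting

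We observe $(X,U,V,Y_0,Y_1)$ and set
$$J=(U,V),\quad A=GD,\quad s=(-1)^{G+D},\quad R=Y_1-Y_0,\quad R^{(0)}=Y_1^{(0)}-Y_0^{(0)},$$
where $Y_t^{(0)}$ is the potential outcome at time $t$ without treatment.

### 2.2 Repeated Cross-Sections Setting

We observe $(X,U,V,T,Y)$, with sampling period $T\in\{0,1\}$, and set
$$J=(U,V,T),\quad A=GDT,\quad s=(-1)^{G+D+T+1},\quad R=Y,\quad R^{(0)}=Y^{(0)}.$$
The law of $(X,U,V)$ may change between periods.

### 2.3 Notation Common to the Two Settings

The *design* is the law of $(X,J)$. Write
$$\pi_x(j)=P(J=j\mid X=x),\quad \mu_x(j)=\mathbb E[R\mid x,j],\quad m_x(j)=\mathbb E[R^{(0)}\mid x,j].$$
For a function $f$ of the cell, let $f_\Delta(u,v)=f(u,v)$ with panel data, and $f_\Delta(u,v)=f(u,v,1)-f(u,v,0)$ with repeated cross-sections.

An *elementary comparison* $z=(u_0,u_1,v_0,v_1)$ selects subgroups $u_g\in\mathcal U_g$ and sites $v_d\in\mathcal V_d$. Its triple difference is
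$$\square f(z)=f_\Delta(u_1,v_1)-f_\Delta(u_0,v_1)-f_\Delta(u_1,v_0)+f_\Delta(u_0,v_0).$$
Let $\mathcal H$ be the space of functions $f$ for which $f_\Delta(u,v)=\alpha(u)+\beta(v)$ for some $\alpha,\beta$. In designs without $X$, the *fixed-effects regression* is the least squares regression of $R$ on $A$ and $\mathcal H$. The setting of AKG is the case in which each $\mathcal U_g$ and $\mathcal V_d$ has one element.

## 3 Identification

### 3.1 Identification by Balancing Margins

**Assumption 1 (Consistency and no anticipation).** Each observed outcome equals the potential outcome under the treatment received, and treatment does not affect pre-treatment outcomes.

Thus $R=R^{(0)}$ when $A=0$, and the ATT is $\tau=\mathbb E[R-R^{(0)}\mid A=1]$.

**Assumption 2 (Positivity).** The probabilities $\pi_x(j)$ are bounded away from zero.

This conditions on $X$ only, so it is compatible with $(U,V)$ determining $(G,D)$.

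**Assumption 3 (Parallel difference in trends up to $\epsilon$).** For a given $\epsilon\ge0$, we have $|\square m_x(z)|\le\epsilon$ for all $x$ and $z$.

With $\epsilon=0$, this imposes the assumption of AKG on each elementary comparison.

A *weighting* is a bounded measurable function $w_x(j)$, determined by the design, that equals $1$ on treated cells. Its functional is $\psi_w=\mathbb E[wR]/\mathbb E[A]$, where $w$ stands for $w_X(J)$. We call $w$ *sign-correct* if $sw\ge0$. We call it *balanced* if, for almost every $x$,
$$\sum_j\pi_x(j)w_x(j)f(j)=0\quad\text{for all }f\in\mathcal H.\tag{1}$$

A weighting defines one table on each block,
$$Q^x_{gd}(u,v)=(-1)^{g+d}\,\frac{\pi_x(j)w_x(j)}{P(A=1\mid X=x)},$$
where $j=(u,v)$ with panel data and $j=(u,v,1)$ with repeated cross-sections. In particular, $Q^x_{11}$ is the law of $(U,V)$ among treated units with $X=x$. Four tables are *consistent* if $Q_{g0}$ and $Q_{g1}$ have the same $u$-margin for each $g$, and $Q_{0d}$ and $Q_{1d}$ have the same $v$-margin for each $d$. Put
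$$\langle Q,f\rangle=\sum_{g,d}(-1)^{g+d}\sum_{u\in\mathcal U_g,\,v\in\mathcal V_d}Q_{gd}(u,v)f_\Delta(u,v).$$

**Theorem 1.** *Fix a design satisfying Assumption 2. A weighting gives $\psi_w=\tau$ for all outcome laws satisfying Assumptions 1 and 3 with $\epsilon=0$ if and only if it is balanced. For a balanced weighting the tables $Q^x$ are consistent, and under Assumption 1,*
$$\psi_w=\mathbb E[\langle Q^X,\mu_X\rangle\mid A=1],\qquad \psi_w-\tau=\mathbb E[\langle Q^X,m_X\rangle\mid A=1].\tag{2}$$

Consider the *pooled weighting*, obtained by applying the formula of AKG with $X$ alone. With panel data it is $s\,P(A=1\mid X)/p(G,D\mid X)$; with repeated cross-sections the denominator is $p(G,D,T\mid X)$. It is balanced only if $U\perp D\mid G,X$ and $V\perp G\mid D,X$. Pooling can therefore introduce bias even without compositional changes.

To obtain balance in general, we use raking (Deming and Stephan, 1940) in the form of entropy balancing (Hainmueller, 2012):
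$$h_x=\arg\min_{h\in\mathcal H}\sum_j\pi_x(j)\big\{Ah+(1-A)e^{sh}\big\}(j),\qquad w^{\rm eb}_x=A+(1-A)\,s\,e^{sh_x}.\tag{3}$$

For a matrix $M$ with positive entries, its largest odds ratio is
$$\Gamma(M)=\max_{a,a',b,b'}\frac{M(a,b)M(a',b')}{M(a,b')M(a',b)}.$$
Let $\Gamma_{gd}$ be the supremum of this quantity for the restriction of $\pi_x$ to block $(g,d)$. The supremum is over $x$ and, with repeated cross-sections, over the two periods. It measures how much the mix of subgroups varies across sites within the block.

**Proposition 1.** *Under Assumption 2, the minimizer in (3) exists, is unique, and is a smooth function of $\pi_x$. The weighting $w^{\rm eb}$ is balanced and sign-correct. Its tables are positive, with $\Gamma(Q^x_{gd})\le\Gamma_{gd}$. If the pooled weighting is balanced, it equals $w^{\rm eb}$.*

### 3.2 When the Functional Is an Average

Call a balanced weighting *convex* if, for almost every $x$, there is a probability distribution $\Lambda_x$ on elementary comparisons such that
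$$\langle Q^x,f\rangle=\sum_z\Lambda_x(z)\,\square f(z)\quad\text{for every }f.$$
Equivalently, the $(u_g,v_d)$-margin of $\Lambda_x$ is $Q^x_{gd}$ for all $g,d$. By (2), a convex weighting preserves any sign shared by all the observed triple differences $\square\mu_x(z)$.

For $\epsilon>0$, define the *bias factor*
$$B(w)=\sup|\psi_w-\tau|/\epsilon,$$
where the supremum is over outcome laws satisfying Assumptions 1 and 3. A convex weighting has $B(w)\le1$, and no method does better. Indeed, start from a law with $\square m_x=0$ and add $\pm\epsilon A$ to $R^{(0)}$. The two resulting laws give the same observed data, and their ATTs differ by $2\epsilon$.

We can now state the main result.

**Theorem 2 (Sharp odds-ratio condition).** *Fix four numbers $\gamma_{gd}\ge1$. In either setting, $w^{\rm eb}$ is convex for every design satisfying Assumption 2 and $\Gamma_{gd}\le\gamma_{gd}$, with any number of subgroups and sites, if and only if*
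$$\Sigma:=\sum_{g,d\in\{0,1\}}\frac1{1+\sqrt{\gamma_{gd}}}\ \ge\ 1.\tag{4}$$
*For a common bound $\gamma$, this condition is $\gamma\le9$.*

*If $\Sigma<1$, there is such a design with no covariates $X$, no compositional changes, and $|\mathcal U_g|=|\mathcal V_d|=2$, in which:*

1. *pooling, entropy balancing and the fixed-effects regression give the same functional;*
2. *its bias factor is at least $2-\Sigma$;*
3. *for some outcome law it is negative, although every elementary triple difference is positive.*

Condition (4) can be checked without outcome data. When $X$ is discrete and no cell is empty, the theorem also applies to the empirical distribution, and is then an exact statement about the estimate.

Sufficiency follows from a result on contingency tables, which we state for cycles of any length. Indices are taken modulo $\ell$.

**Theorem 3 (Margins on a cycle).** *Let $\ell\ge3$, and let $\mathcal S_1,\dots,\mathcal S_\ell$ be finite sets. Let $Q_i$ be a positive probability table on $\mathcal S_i\times\mathcal S_{i+1}$, and suppose that $Q_{i-1}$ and $Q_i$ have the same margin on $\mathcal S_i$ for every $i$. If $\rho\in(0,1]$ satisfies*
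$$\sum_{i=1}^{\ell}\frac1{1+\rho\sqrt{\Gamma(Q_i)}}\ \ge\ 1,\tag{5}$$
*then there is a probability law on $\prod_i\mathcal S_i$ with these one-way margins whose consecutive two-way margins $L_i$ satisfy*
$$\|Q_i-L_i\|_1\le\log(1/\rho)\quad\text{for all }i.$$
*In particular, if (5) holds with $\rho=1$, the tables have a joint law.*

Thus odds ratios of at most $(\ell-1)^2$ suffice. For example, three two-way tables with matching margins and odds ratios at most $4$ always come from a three-way table.

### 3.3 Bias Above the Threshold

Let $\kappa(\gamma)$ be the supremum of $B(w^{\rm eb})$ over designs satisfying Assumption 2 with all $\Gamma_{gd}\le\gamma$. By Theorem 2, $\kappa(\gamma)=1$ exactly when $\gamma\le9$.

**Theorem 4.** *The following hold in either setting, under Assumption 2.*

1. *Every balanced, sign-correct weighting has $B(w)\le2$. If all $\square\mu_x(z)$ lie in $[a,b]$, then*
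$$a-\tfrac12(b-a)\le\psi_w\le b+\tfrac12(b-a).$$
2. *For $\gamma>9$,*
$$2\,\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\ \le\ \kappa(\gamma)\ \le\ \min\{2,\ 1+\log(\gamma/9)\}.$$
*Hence the constant $2$ in part 1 is optimal.*
3. *There are designs in which the fixed-effects regression is a balanced weighting with arbitrarily large bias factor.*

By part 1, a balanced, sign-correct weighting cannot reverse a common sign unless the largest comparison exceeds three times the smallest in magnitude. In the designs of part 3, the regression minimizes $\mathbb E[w^2]$ among balanced weightings. Minimizing variance can thus make a triple difference arbitrarily more sensitive to violations than any of its elementary comparisons.

## 4 Estimation

In this section, Assumptions 1–3 hold, $w=w^{\rm eb}$ and $\psi=\psi_w$. The arguments are standard, and extend the double robustness of entropy balancing (Zhao and Percival, 2017) to our setting. Define the weighted outcome regression
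$$q_x=\arg\min_{q\in\mathcal H}\sum_{j:\,A(j)=0}\pi_x(j)\,|w_x(j)|\,\{\mu_x(j)-q(j)\}^2.\tag{6}$$
When $\epsilon=0$, we have $q_x=m_x$.

**Theorem 5.** *The efficient influence function of $\psi$ in the nonparametric model is*
$$\varphi=\frac{w(R-q)-A\psi}{\mathbb E[A]}.$$

We use cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). For each fold, the other folds provide estimates $\hat h_x,\hat q_x\in\mathcal H$, assumed bounded by a constant. They can be obtained by inserting estimates of $\pi_x$ and $\mu_x$ into (3) and (6). With $\hat w=A+(1-A)se^{s\hat h}$, set
$$\hat\psi=\frac{\mathbb E_n[\hat w(R-\hat q)]}{\mathbb E_n[A]},\qquad \hat\sigma^2=\frac{\mathbb E_n[\{\hat w(R-\hat q)-A\hat\psi\}^2]}{\mathbb E_n[A]^2},$$
with arbitrary values if no unit is treated. Below, $\|\cdot\|$ is the $L^2(P)$ norm, and rate conditions apply to every fold.

**Proposition 2 (Double robustness).** *Suppose that $\epsilon=0$. If $\|\hat h-h\|=o_p(1)$ or $\|\hat q-q\|=o_p(1)$, then $\hat\psi\to\tau$ in probability.*

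**Theorem 6 (Asymptotic normality).** *Suppose that $\operatorname{var}(\varphi)>0$, that both nuisance errors are $o_p(1)$, and that*
$$\|\hat h-h\|\,\big(\|\hat q-q\|+\epsilon\|\hat h-h\|\big)=o_p(n^{-1/2}).$$
*Then $\sqrt n(\hat\psi-\psi)$ converges in distribution to $\mathcal N(0,\operatorname{var}(\varphi))$, and $\hat\sigma^2\to\operatorname{var}(\varphi)$ in probability.*

Consequently, the interval
$$\hat\psi\pm\big(\bar B\epsilon+1.96\,\hat\sigma/\sqrt n\big)$$
covers $\tau$ with asymptotic probability at least $0.95$ whenever $\bar B\ge B(w)$. One can always take $\bar B=2$. Under (4) one can take $\bar B=1$, with no further allowance for aggregating over subgroups and sites.

## 5 A Numerical Example

The table shows mean outcome changes in a panel of 400 units, with cell counts in parentheses.

| | Target site 1 | Target site 2 | Reference site 1 | Reference site 2 |
|---|---|---|---|---|
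| Eligible subgroup 1 | 1 (10) | −9 (40) | 0 (40) | −10 (10) |
| Eligible subgroup 2 | −9 (40) | 1 (10) | −10 (10) | 0 (40) |
| Ineligible subgroup 1 | 0 (40) | −10 (10) | 0 (40) | 10 (10) |
| Ineligible subgroup 2 | −10 (10) | 0 (40) | 10 (10) | 0 (40) |

Within each block, every subgroup and every site has 50 units, so a check of marginal balance finds no problem. Each elementary comparison uses one or three of the small cells, and equals $1$ or $21$ accordingly. Yet the pooled triple difference is
$$-7-(-2)-(-2)+2=-1,$$
and so are the entropy balancing estimate and the regression coefficient. The odds ratio in each block is $16$. By Theorem 2, no choice of outcomes could produce such a reversal if every count of 40 were lowered to 30.

## 6 Conclusion

Covariates that define the groups of a triple difference can be adjusted for by balancing their margins. Entropy balancing remains an average of elementary comparisons up to the odds ratio $9$, and at most doubles their worst-case bias beyond it. We have not determined $\kappa(\gamma)$ exactly for $9<\gamma<\infty$, and we conjecture that the lower bound in Theorem 4 is its value. Subdividing the two periods leads to a marginal problem for eight three-way tables, which our argument does not cover.

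# Appendices

Appendix A proves Theorem 3. Appendix B proves the other results in the order in which they appear.

## A Margins on a Cycle

For a positive matrix $M$, put $\delta(M)=\Gamma(M)^{-1/2}\in(0,1]$. We use two facts.

**F1.** The value $\delta(M)$ is unchanged by transposition and by rescaling rows or columns. For entrywise powers and ratios,
$$\delta(M^{\circ p})=\delta(M)^p\quad(p>0),\qquad \delta(M/N)\ge\delta(M)\delta(N).$$
These follow directly from the definition.

**F2** (Birkhoff, 1957). The contraction ratio of $M$ in Hilbert's projective metric is
$$c(M)=\frac{1-\delta(M)}{1+\delta(M)}.$$
Hence $c(MN)\le c(M)c(N)$ for matrix products.

**Lemma 1.** *If $Q$ and $L$ are positive probability tables with the same margins, then $\|Q-L\|_1\le\log(1/\delta(Q/L))$.*

*Proof.* Assume that $r=\|Q-L\|_1/2>0$. The positive and negative parts give $Q-L=r(P^+-P^-)$, where $P^+$ and $P^-$ are probability tables with the same margins as each other. Let $\Pi$ be the product of those margins, and let $e=\log(Q/L)$.

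For independent draws $(a,b)$ and $(a',b')$ from $P^\pm$,
$$2\sum(P^\pm-\Pi)e=\mathbb E[e(a,b)+e(a',b')-e(a,b')-e(a',b)].$$
The right side has absolute value at most $\log\Gamma(Q/L)$. Therefore $\sum(P^+-P^-)e\le\log\Gamma(Q/L)$. Pinsker's inequality, applied in both directions, gives
$$4r^2\le \mathrm{KL}(Q\|L)+\mathrm{KL}(L\|Q)=\sum(Q-L)e\le r\log\Gamma(Q/L).$$
Divide by $2r$. ∎

**Proof of Theorem 3.** Write $\delta_i=\delta(Q_i)$. Condition (5) reads $\sum_i\delta_i/(\rho+\delta_i)\ge1$.

*Step 1: a regularized fit.* For $\lambda>0$, minimize
$$\lambda\sum\Lambda\log\Lambda+\sum_{i=1}^\ell \mathrm{KL}(L_i\|Q_i)$$
over probability laws $\Lambda$ with the prescribed one-way margins. Here $L_i$ is the margin of $\Lambda$ on $\mathcal S_i\times\mathcal S_{i+1}$. A minimizer exists by compactness.

The minimizer is strictly positive. Otherwise, moving toward the product of the one-way margins would lower the objective, because $y\log y$ has slope $-\infty$ at zero and finite slope elsewhere. The Lagrange conditions therefore give functions $f_i$ with
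$$\lambda\log\Lambda(a_1,\dots,a_\ell)+\sum_i\log\frac{L_i}{Q_i}(a_i,a_{i+1})=\sum_i f_i(a_i).$$
Define the positive matrices
$$K_i(a,b)=\left\{e^{f_i(a)}\frac{Q_i(a,b)}{L_i(a,b)}\right\}^{1/\lambda},\qquad k_i=\delta(K_i).$$
Then $\Lambda=\prod_iK_i(a_i,a_{i+1})$, and by F1,
$$\delta(Q_i/L_i)=k_i^\lambda.\tag{7}$$

*Step 2: an inequality around the cycle.* Let $W_i=K_{i+1}K_{i+2}\cdots K_{i-1}$, the matrix product of the other $\ell-1$ factors. Summing out the other variables gives $L_i(a,b)=K_i(a,b)W_i(b,a)$. Hence
$$K_i(a,b)^{1+\lambda}=e^{f_i(a)}\,\frac{Q_i(a,b)}{W_i(b,a)}.$$
By F1, $k_i^{1+\lambda}\ge\delta_i\,\delta(W_i)$. The map $y\mapsto(1-y)/(1+y)$ is decreasing on $[0,1]$ and is its own inverse. So F2 yields
$$k_i^{1+\lambda}\ \ge\ \delta_i\,\frac{1-P_i}{1+P_i},\qquad P_i=\prod_{i'\ne i}\frac{1-k_{i'}}{1+k_{i'}}.\tag{8}$$
Bounding $P_i$ by any one of its factors shows that $k_i\ge k_i^{1+\lambda}\ge\delta_ik_{i'}$ for all $i'\ne i$. Thus all ratios $k_i/k_{i'}$ are bounded above and away from zero, uniformly in $\lambda$.

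*Step 3: removing the regularization.* We claim that $\liminf_{\lambda\to0}k_i^\lambda\ge\rho$ for every $i$.

Suppose not. Along some sequence $\lambda\to0$, one of the $k_i^\lambda$ converges to a limit $\rho'\in[0,\rho)$. Since the ratios are bounded, all the $k_i^\lambda$ converge to $\rho'$. Since $\rho'<1$, all the $k_i$ tend to zero, and therefore
$$\frac{1-P_i}{1+P_i}=(1+o(1))\sum_{i'\ne i}k_{i'}.$$
Pass to a subsequence along which $k_i/\sum_{i'}k_{i'}\to y_i$ for every $i$. Dividing (8) by $\sum_{i'}k_{i'}$ and taking limits gives $\rho'y_i\ge\delta_i(1-y_i)$. Consequently
$$1=\sum_iy_i\ \ge\ \sum_i\frac{\delta_i}{\rho'+\delta_i}\ >\ \sum_i\frac{\delta_i}{\rho+\delta_i}\ \ge\ 1,$$
a contradiction. This proves the claim.

By (7) and Lemma 1, $\limsup_{\lambda\to0}\|Q_i-L_i\|_1\le\log(1/\rho)$. Any limit point of the minimizers has the required properties. ∎

## B Remaining Proofs

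**Lemma 2.** *A function $f$ belongs to $\mathcal H$ if and only if $\square f=0$. An element of $\mathcal H$ is determined by its values on untreated cells.*

*Proof.* Additive terms cancel in $\square f$. Conversely, suppose that $\square f=0$, and fix $\bar u\in\mathcal U_0$ and $\bar v\in\mathcal V_0$. After subtracting an element of $\mathcal H$, we may assume that $f_\Delta$ vanishes on row $\bar u$ and column $\bar v$. Comparisons using both $\bar u$ and $\bar v$ show that $f_\Delta=0$ on block $(1,1)$. Comparisons using one of them then show this on blocks $(1,0)$ and $(0,1)$. The remaining comparisons show it on block $(0,0)$.

For the second claim, every treated cell occurs in some comparison and is the only treated cell in it. ∎

**Proof of Theorem 1.** Since $w=1$ when $A=1$, and $R=R^{(0)}$ when $A=0$,
$$\mathbb E[A](\psi_w-\tau)=\mathbb E[wR^{(0)}]=\mathbb E\sum_j\pi_X(j)w_X(j)m_X(j).\tag{9}$$
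If $\epsilon=0$, then $m_x\in\mathcal H$ by Lemma 2, so balance makes (9) vanish.

Conversely, fix $f\in\mathcal H$, and take $m_x$ to be $f$ times the sign of $\sum_j\pi_x(j)w_x(j)f(j)$. Then (9) vanishes only if this sum is zero almost surely. Applying this to a basis of $\mathcal H$ proves balance.

Now let $w$ be balanced. With repeated cross-sections, apply (1) to the indicator of a pair $(u,v)$. This gives $(\pi_xw_x)(u,v,0)=-(\pi_xw_x)(u,v,1)$. Thus, in both settings and for every $f$,
$$\sum_j\pi_x(j)w_x(j)f(j)=P(A=1\mid X=x)\,\langle Q^x,f\rangle.$$
Taking $f_\Delta$ to be the indicator of a row or column proves consistency. Taking $f=\mu_x$ and $f=m_x$ proves (2). ∎

**Proof of Proposition 1.** Fix $x$. Let $\Lambda$ draw $(u_1,v_1)$ from $Q^x_{11}$ and, independently, $(u_0,v_0)$ uniformly. Define $w^0$ by requiring
$$\sum_j\pi_x(j)w^0(j)f(j)=P(A=1\mid X=x)\sum_z\Lambda(z)\,\square f(z)\quad\text{for all }f.$$
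Then $w^0$ satisfies (1), equals $1$ on treated cells, and has $sw^0>0$ on every cell. On $\mathcal H$, the objective in (3) therefore equals
$$\sum_{j:\,A(j)=0}\pi_x(j)\big\{e^{sh}-|w^0|\,sh\big\}(j).$$
By Lemma 2, this function is coercive on $\mathcal H$ and has a positive definite Hessian. So the minimizer exists and is unique. It is smooth in $\pi_x$ by the implicit function theorem, and bounded by Assumption 2 and compactness. Its first-order condition is (1), and sign-correctness is immediate.

The table $Q^x_{11}$ is a normalized block of $\pi_x$. Consider another block, and put $\sigma=(-1)^{g+d}$. With panel data, $Q^x_{gd}\propto\pi_xe^{\sigma h_x}$, which is a row and column rescaling of $\pi_x$. With repeated cross-sections, balance gives
$$\pi_x(u,v,1)e^{\sigma h_x(u,v,1)}=\pi_x(u,v,0)e^{-\sigma h_x(u,v,0)}.$$
Each side equals the geometric mean of the two, so
$$Q^x_{gd}(u,v)\propto\sqrt{\pi_x(u,v,0)\,\pi_x(u,v,1)}\;e^{\sigma (h_x)_\Delta(u,v)/2}.$$
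Since $(h_x)_\Delta$ is additive, $\Gamma(Q^x_{gd})\le\Gamma_{gd}$ in both settings.

Finally, on untreated cells the pooled weighting has the form $se^{sh}$, where $h$ depends only on the block and the period. Assign $h$ the constant value on treated cells that makes $\square h=0$, so that $h\in\mathcal H$. If the pooled weighting is balanced, this $h$ satisfies the first-order condition and is the minimizer. ∎

**Proof of Theorem 2.** Suppose that (4) holds. By Proposition 1 and Theorem 1, the tables of $w^{\rm eb}$ are positive, consistent probability tables with $\Gamma(Q^x_{gd})\le\gamma_{gd}$. Apply Theorem 3 with $\rho=1$ to the cycle $\mathcal U_0,\mathcal V_0,\mathcal U_1,\mathcal V_1$. The resulting joint law is the required $\Lambda_x$.

Now suppose that $\Sigma<1$. Label the two elements of each $\mathcal U_g$ by $\xi(u)=\pm1$, and those of each $\mathcal V_d$ by $\zeta(v)=\pm1$. On block $(g,d)$, set
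$$P(U=u,V=v)=\frac{1+c_{gd}(-1)^{gd}\xi(u)\zeta(v)}{16},\qquad c_{gd}=\frac{\sqrt{\gamma_{gd}}-1}{\sqrt{\gamma_{gd}}+1}.$$
With repeated cross-sections, let $T$ be an independent fair coin. Then $\Gamma_{gd}=\gamma_{gd}$.

The blocks have equal masses and uniform margins. Hence the pooled weighting is $w=s$, it is balanced, and it equals $w^{\rm eb}$. By Lemma 2, $A-s/4\in\mathcal H$ with panel data, and $A-s/8\in\mathcal H$ with repeated cross-sections. Since $s$ is orthogonal to $\mathcal H$, the residual of $A$ on $\mathcal H$ is proportional to $s$. The regression coefficient is therefore $\mathbb E[sR]/\mathbb E[A]=\psi_w$. This proves part 1.

Choose $f$ with $f_\Delta(u,v)=\tfrac12(-1)^{g+d+gd}\xi(u)\zeta(v)$ on block $(g,d)$. Then
$$\square f(z)=\tfrac12\big[\xi(u_0)\{\zeta(v_0)+\zeta(v_1)\}+\xi(u_1)\{\zeta(v_0)-\zeta(v_1)\}\big]\in\{-1,1\},$$
whereas
$$\langle Q,f\rangle=\tfrac12\sum_{g,d}c_{gd}=2-\Sigma>1.$$
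So $w$ is not convex, and taking $m=\epsilon f$ proves part 2. For part 3, take $\mu=kA-f$ with $1<k<2-\Sigma$. Every elementary triple difference is at least $k-1>0$, while $\psi_w=k-(2-\Sigma)<0$. ∎

**Proof of Theorem 4.** Suppose that a signed measure $\Lambda$ on comparisons has margins $Q_{gd}$. Then $\langle Q,f\rangle=\sum_z\Lambda(z)\square f(z)$. By (2), a bound on $\|\Lambda\|_1$ valid for almost every $x$ is therefore a bound on $B(w)$.

*Part 1.* The $Q_{gd}$ are consistent probability tables. Let $\Lambda'$ be the law of the Markov chain $u_1,v_0,u_0,v_1$ with consecutive margins $Q_{10},Q_{00},Q_{01}$, and let $Q'_{11}$ be its $(u_1,v_1)$-margin. Let $\Lambda''$ be the law of the Markov chain $u_0,v_1,u_1,v_0$ with consecutive margins $Q_{01},Q_{11},Q_{10}$, and let $Q''_{00}$ be its $(u_0,v_0)$-margin. Set
$$\Lambda=\tfrac12\big(\Lambda'+\Lambda''+Q_{11}\otimes Q_{00}-Q'_{11}\otimes Q''_{00}\big).$$
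Its margin on block $(1,1)$ is $\tfrac12(Q'_{11}+Q_{11}+Q_{11}-Q'_{11})=Q_{11}$, and block $(0,0)$ is symmetric. On the other two blocks the product terms cancel, because their one-way margins agree, and both chains have the required margin.

Thus $\Lambda$ has margins $Q_{gd}$. It equals $3/2$ times one probability law minus $1/2$ times another, which gives both claims.

*Part 2.* The lower bound is $2-\Sigma$ from Theorem 2, and the upper bound $2$ is part 1. For the other upper bound, apply Theorem 3 with $\rho=3/\sqrt\gamma$. This gives a probability law $\Lambda^0$ with the correct one-way margins, whose two-way margins satisfy
$$\|Q_{gd}-L_{gd}\|_1\le2r,\qquad r=\tfrac14\log(\gamma/9).$$
Write $Q_{gd}-L_{gd}=r(P^+_{gd}-P^-_{gd})$, where $P^+_{gd}$ and $P^-_{gd}$ are probability tables with the same margins as each other. To do so, take the positive and negative parts and add a common nonnegative table to bring their masses up to $r$. By the same cancellation as in part 1,
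$$\Lambda^0+r\big(P^+_{11}\otimes P^+_{00}-P^-_{11}\otimes P^-_{00}\big)+r\big(P^+_{10}\otimes P^+_{01}-P^-_{10}\otimes P^-_{01}\big)$$
has margins $Q_{gd}$. Its norm is at most $1+4r=1+\log(\gamma/9)$.

*Part 3.* Take no covariates $X$, and let
$$\mathcal U_1=\{u^*\},\quad \mathcal V_1=\{v^*\},\quad \mathcal U_0=\{u^1,\dots,u^K\},\quad \mathcal V_0=\{v^1,\dots,v^K\}.$$
Let $\mathcal C$ be the cycle of $2K+2$ pairs
$$(u^*,v^*),\ (u^*,v^1),\ (u^1,v^1),\ (u^1,v^2),\ \dots,\ (u^K,v^K),\ (u^K,v^*).$$
Give $(U,V)$ probability proportional to $1$ on $\mathcal C$ and to $\theta>0$ elsewhere. With repeated cross-sections, let $T$ be an independent fair coin.

Let $\tilde A$ be the residual of $A$ on $\mathcal H$. There is a single treated cell, and $\tilde A$ is positive there because $\mathbb E[\tilde AA]=\mathbb E[\tilde A^2]>0$. Rescaling $\tilde A$ therefore gives a balanced weighting whose functional is the regression coefficient. Every balanced $w$ satisfies $\mathbb E[w\tilde A]=\mathbb E[A]$. So, by Cauchy–Schwarz, the regression weighting minimizes $\mathbb E[w^2]$ among balanced weightings.

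Equivalently, its array $\nu=(-1)^{g+d}Q_{gd}$ minimizes
$$\sum_{\mathcal C}\nu^2+\theta^{-1}\sum_{\mathcal C^c}\nu^2$$
among arrays with zero row and column sums and $\nu(u^*,v^*)=1$. The array $\nu^*$ that alternates between $1$ and $-1$ along $\mathcal C$, and is zero elsewhere, is feasible with value $2K+2$. It is the only feasible array supported on $\mathcal C$. Hence the minimizers are bounded and converge to $\nu^*$ as $\theta\to0$.

Take $m_\Delta=\epsilon\nu^*$ on block $(0,0)$ and $m_\Delta=0$ elsewhere. Each comparison uses one pair from that block, so $|\square m|\le\epsilon$. The bias tends to $(2K-1)\epsilon$, and $K$ is arbitrary. ∎

The last three proofs use the following expansion.

**Lemma 3.** *Let $\tilde h_x,\tilde q_x\in\mathcal H$ be bounded measurable functions of $x$, and let $\tilde w=A+(1-A)se^{s\tilde h}$. Then*
$$\big|\mathbb E[\tilde w(R-\tilde q)]-\mathbb E[wR]\big|\le C\|\tilde h-h\|\,\|\tilde q-q\|+C\|\tilde h-h\|^2,$$
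*where $C$ depends only on bounds for $h,\tilde h,q$ and $R$. The last term can be omitted if Assumptions 1 and 3 hold with $\epsilon=0$.*

*Proof.* Balance gives $\mathbb E[w\tilde q]=0$. The difference therefore equals
$$\mathbb E[(\tilde w-w)(q-\tilde q)]+\mathbb E[(\tilde w-w)(\mu-q)].$$
The first term is bounded by Cauchy–Schwarz, since $|\tilde w-w|\le C|\tilde h-h|$.

For the second term, $\tilde w-w$ vanishes on treated cells. On untreated cells it equals $|w|(\tilde h-h)+O((\tilde h-h)^2)$. The linear part contributes zero by the normal equations of (6), because $\tilde h_x-h_x\in\mathcal H$. If $\epsilon=0$, then $\mu=q$ on untreated cells, and the whole second term vanishes. ∎

**Proof of Theorem 5.** Let $dP_\theta=(1+\theta S)\,dP$, where $S$ is bounded with mean zero. The functions $\pi_x$ and $\mu_x$ change by $O(\theta)$ uniformly in $x$. So do $h_x$ and $q_x$, which are smooth functions of them. Apply Lemma 3 under $P_\theta$, with $(\tilde h,\tilde q)$ equal to the nuisance functions of $P$. This gives
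$$\mathbb E_\theta[w_\theta R]=\mathbb E_\theta[w(R-q)]+O(\theta^2).$$
By the quotient rule, the derivative of $\psi(P_\theta)$ at zero is $\mathbb E[\varphi S]$. Balance gives $\mathbb E[\varphi]=0$. These scores are dense among mean-zero square-integrable functions, so $\varphi$ is the efficient influence function. ∎

**Proof of Proposition 2.** Conditionally on its training data, the average of $\hat w(R-\hat q)$ over a fold has variance $O(1/n)$. By Lemma 3 with $\epsilon=0$ and by boundedness, its conditional mean converges in probability to $\mathbb E[wR]$ if either nuisance estimator is consistent. Theorem 1 gives $\mathbb E[wR]=\tau\,\mathbb E[A]$, and $\mathbb E_n[A]\to\mathbb E[A]$. ∎

**Proof of Theorem 6.** Put $\eta=w(R-q)$ and $\hat\eta=\hat w(R-\hat q)$. Boundedness and consistency give $\|\hat\eta-\eta\|=o_p(1)$.

Conditionally on its training data, the average of $\hat\eta-\eta$ over a fold has variance $o_p(1/n)$. Its conditional mean is $o_p(n^{-1/2})$ by Lemma 3 and the rate condition. Chebyshev's inequality now gives
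$$\hat\psi-\psi=\frac{\mathbb E_n[\eta-A\psi]}{\mathbb E_n[A]}+o_p(n^{-1/2})=\mathbb E_n[\varphi]+o_p(n^{-1/2}),$$
and the central limit theorem applies.

Finally, the conditional Markov inequality gives $\mathbb E_n[(\hat\eta-\eta)^2]=o_p(1)$. Together with $\hat\psi\to\psi$ and the law of large numbers, this proves the consistency of $\hat\sigma^2$. ∎
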